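# A Short Proof of Nearly Optimal Best Arm Identification for Semiparametric Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit fixed-confidence Best Arm Identification (BAI) when linear rewards are perturbed by a baseline that is common to all arms and adapts to the past. Kim (2026) showed that the algorithm `SP-BAI` needs $\tilde{\mathcal O}(\tau_\star+d^2)$ samples, where $\tau_\star$ is the complexity of a linear bandit on shifted features. That proof imports its hardest step, a sharp error bound for orthogonalized regression. We give a short proof that includes this step. It rests on two exponential-moment computations and holds for every phase length. The only non-elementary fact it uses is the Golden–Thompson inequality. We also show that a clipped estimator removes the $d^2$ term.

## 1 Introduction

A learner in fixed-confidence BAI samples arms until it can name the best one with error probability at most $\delta$. For linear rewards, the number of samples is governed by an experimental design problem over differences of features (Soare et al., 2014; Fiez et al., 2019).

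The **semiparametric reward model** (Greenewald et al., 2017; Krishnamurthy et al., 2018) adds an unmodeled baseline $\nu_t$:
$$
r_t=x_{a_t}^\top\theta^\star+\nu_t+\eta_t .
$$
The usual remedy is orthogonalized regression, which randomizes the arm and regresses on centered features. Kim, Kim and Oh (2025) proved a sharp error bound for this estimator. Building on it, Kim (2026) obtained a nearly instance-optimal guarantee for **transductive** BAI, where the arms to be sampled may differ from the arms to be ranked.

### 1.1 Research Questions

In a linear bandit, one conditions on the sampled arms, and the stochastic error becomes a sum of independent terms. Here this fails, since the randomness of the arms is what cancels the baseline. Applying Cauchy–Schwarz to the whole error is valid but costs a factor $d$ in sample complexity. We ask:

- **Q1.** How little is needed to overcome this difficulty and prove the guarantee for `SP-BAI`?
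- **Q2.** Is the $d^2$ term a feature of the problem or of the algorithm?

### 1.2 Result Overview and Contribution

- **Estimation:** We prove a sharp contrast bound for orthogonalized regression from scratch (Proposition 1).
- **Design:** We read both required properties of the sampling policy off one identity (Proposition 2).
- **Sample-complexity guarantee:** These give the main theorem of Kim (2026), with the same assumptions, policy, estimator and elimination rule (Theorem 1). One logarithm in the published phase length has to be truncated, since that length can otherwise be negative (Section 3.2).
- **Removing $d^2$:** A variant of the algorithm has no additive term (Theorem 2). Theorem 1 does not depend on this.

**Comparison with Prior Work.** The proof of Kim (2026) invokes the estimation theorem and a covariance lemma of Kim, Kim and Oh (2025). We use neither. Three observations keep our argument short.

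1. The ridge parameter $\beta=\log(n/\delta)$ also supplies the right exponent for Markov's inequality. At scale $\sqrt\beta$, the whitened features are bounded for every $n$. One Taylor estimate then handles the baseline and the noise together, with no Bernstein inequality and no burn-in.
2. This one-dimensional estimate already controls the norm of the whole score vector, by Jensen's inequality. It replaces the self-normalized martingale inequalities on which this literature relies for norm bounds.
3. One trace recursion shows both that the empirical Gram matrix is large enough and that the second-order error is small.

Appendix A credits the techniques we borrow.

### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|y\|_{\mathbf A}^2=y^\top\mathbf Ay$. For $\mathbf A\succeq0$, set $\|y\|_{\mathbf A^{-1}}=\sup_{\lambda>0}\|y\|_{(\mathbf A+\lambda\mathbf I)^{-1}}$. This quantity obeys the triangle inequality, is nonincreasing in $\mathbf A$, and is finite exactly on the range of $\mathbf A$. A policy is a probability vector on $\{1,\dots,K\}$, and inequalities between policies are coordinatewise. The symbol $\lesssim$ hides only absolute constants, while $\tilde{\mathcal O}$ also hides logarithms.

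## 2 Setup and Preliminaries

### 2.1 Fixed-confidence BAI in Semiparametric Bandits

The learner knows source features $\mathcal X=\{x_1,\dots,x_K\}\subset\mathbb R^d$ and a finite target set $\mathcal Z\subset\mathbb R^d$ with $|\mathcal Z|\ge2$. In round $t$ it draws an arm $a_t$ and observes $r_t$. The baseline $\nu_t$ is measurable with respect to the history $\mathcal H_{t-1}$. The noise is independent of $(\mathcal H_{t-1},a_t)$ and satisfies $\mathbb Ee^{\lambda\eta_t}\le e^{\lambda^2/2}$ for all real $\lambda$.

**Assumption 1 (Boundedness).** The vectors in $\mathcal X\cup\mathcal Z\cup\{\theta^\star\}$ have norm at most $1$, and $|\nu_t|\le1$ for all $t$.

The goal is to find the unique maximizer $z^\star$ of $z^\top\theta^\star$ over $\mathcal Z$. We write $\boldsymbol\tau(\delta)$ for the number of samples used. Let $\Delta_z=(z^\star-z)^\top\theta^\star$ and $\Delta_{\min}=\min_{z\ne z^\star}\Delta_z$. The benchmark is
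$$
\tau_\star=\boldsymbol\tau^\star_{\rm lin}(\mathcal Z:\mathcal X-x_1)=\min_{\mathbf p}\max_{z\ne z^\star}\frac{\|z^\star-z\|^2_{\boldsymbol\Sigma_{-1,\mathbf p}^{-1}}}{\Delta_z^2},
\qquad
\boldsymbol\Sigma_{-1,\mathbf p}=\sum_ip_i(x_i-x_1)(x_i-x_1)^\top .
$$
As in Kim (2026), the guarantee concerns instances with $\tau_\star<\infty$. Since $\boldsymbol\Sigma_{-1,\mathbf p}\preceq4\mathbf I$ and $\Delta_z\le\|z^\star-z\|$, we always have $\tau_\star\ge1/4$.

### 2.2 Orthogonalized Regression

For a policy $\mathbf p$, let $\bar x_{\mathbf p}=\sum_ip_ix_i$ and $\boldsymbol\Sigma_{{\rm cov},\mathbf p}=\sum_ip_i(x_i-\bar x_{\mathbf p})(x_i-\bar x_{\mathbf p})^\top$. Draw $n$ arms from $\mathbf p$, each independently of the past, and put $\tilde x_s=x_{a_s}-\bar x_{\mathbf p}$. At confidence level $\gamma$, the estimator is
$$
\hat\theta=\Big(\beta\mathbf I+\sum_{s=1}^n\tilde x_s\tilde x_s^\top\Big)^{-1}\sum_{s=1}^n\tilde x_sr_s,
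\qquad \beta=\log(n/\gamma). \tag{1}
$$

**Proposition 1 (Contrast error).** *There is an absolute constant $C$ such that the following holds under Assumption 1. Let $n\ge1$ and $0<\gamma\le1/8$. Let $M>0$ satisfy $\|x_i-\bar x_{\mathbf p}\|^2_{\boldsymbol\Sigma_{{\rm cov},\mathbf p}^{-1}}\le M$ for all $i$. For each fixed $y\in\mathbb R^d$, with probability at least $1-\gamma$,*
$$
|y^\top(\hat\theta-\theta^\star)|\le C\,\|y\|_{\boldsymbol\Sigma_{{\rm cov},\mathbf p}^{-1}}\left(\sqrt{\frac\beta n}+\sqrt{dM}\,\frac\beta n\right).
$$

**Discussion.** This is a variant of the bound of Kim, Kim and Oh (2025), whose second term has $M\log(d/\gamma)$ in place of $\sqrt{dM}\,\beta$. Our contribution is the proof, given in Appendix B.

## 3 Algorithm

### 3.1 $\mathcal{XY}$-Design for Orthogonalized Regression

For an active set $\mathcal A\subseteq\mathcal Z$, let $\tilde{\mathbf p}$ be a policy with $\tilde p_1=0$ that attains
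$$
\mathcal V^\star_{\rm lin}(\mathcal A)=\min_{\mathbf p}\max_{z,z'\in\mathcal A}\|z-z'\|^2_{\boldsymbol\Sigma_{-1,\mathbf p}^{-1}} .
$$
The `XOR` policy of Kim (2026) is $\mathbf p_{\rm xor}(\mathcal A)=(\frac12,\frac{\tilde p_2}2,\dots,\frac{\tilde p_K}2)$. The algorithm also takes an approximate G-optimal policy $\mathbf p_G$, of which we require only
$$
\|x_i-x_j\|^2_{\boldsymbol\Sigma_{{\rm cov},\mathbf p_G}^{-1}}\le16d\qquad\text{for all }i,j. \tag{2}
$$
Kim (2026) specifies $\mathbf p_G$ by the bound $4d$ on the squared norm of each $x_i$. Kim, Kim and Oh (2025) construct it with that bound for each $x_i-x_1$. Either specification implies (2) by the triangle inequality.

**Proposition 2 (Design bounds).** *Let $\mathbf p$ be a policy.*

*(a) If $\mathbf p\ge\frac12\mathbf p_{\rm xor}(\mathcal A)$, then $\|z-z'\|^2_{\boldsymbol\Sigma_{{\rm cov},\mathbf p}^{-1}}\le16\,\mathcal V^\star_{\rm lin}(\mathcal A)$ for all $z,z'\in\mathcal A$.*

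*(b) If $\mathbf p\ge\frac12\mathbf p_G$, then $\|x_i-\bar x_{\mathbf p}\|^2_{\boldsymbol\Sigma_{{\rm cov},\mathbf p}^{-1}}\le64d$ for all $i$.*

### 3.2 Algorithm for Fixed-Confidence Transductive BAI

**Algorithm 1: `SP-BAI` (Kim, 2026).** Fix $\delta\in(0,1)$ and constants $R_1,R_2$. Start from $\mathcal A_1=\mathcal Z$. For $\ell=1,2,\dots$, while $|\mathcal A_\ell|>1$:

1. Set $\varepsilon_\ell=2^{-\ell}$, $\ \delta_\ell=\dfrac{\delta}{|\mathcal A_\ell|^2\ell(\ell+1)}$ and $\mathbf p_\ell=\frac12(\mathbf p_{\rm xor}(\mathcal A_\ell)+\mathbf p_G)$.
2. Compute $V_\ell=\max_{z,z'\in\mathcal A_\ell}\|z-z'\|^2_{\boldsymbol\Sigma_{{\rm cov},\mathbf p_\ell}^{-1}}$, $\ \rho_\ell=\sqrt{V_\ell}/\varepsilon_\ell$ and
$$
n_\ell=\left\lceil R_1\rho_\ell^2\log\frac{\max\{V_\ell,1\}}{\varepsilon_\ell\delta_\ell}+32R_2\,d\rho_\ell\log\frac d{\delta_\ell}\right\rceil. \tag{3}
$$
3. Draw $n_\ell$ fresh samples from $\mathbf p_\ell$. Compute $\hat\theta_\ell$ by (1) with $\gamma=\delta_\ell$, and put $\hat\mu_\ell(y)=y^\top\hat\theta_\ell$.
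4. Set $\mathcal A_{\ell+1}=\{z\in\mathcal A_\ell:\hat\mu_\ell(z'-z)<\varepsilon_\ell\text{ for all }z'\in\mathcal A_\ell\}$.

Return the remaining target.

**The logarithm in the phase length.** Kim (2026) prints (3) with $V_\ell$ in place of $\max\{V_\ell,1\}$. The two formulas agree when $V_\ell\ge1$, and some truncation is needed for the algorithm to be defined.

To see this, take $\mathcal X=\{1,-1\}$, $\mathcal Z=\{0,2^{-k}\}$, $\theta^\star=1$, $\nu_t=\eta_t=0$ and uniform $\mathbf p_G$. Then $V_\ell=4^{-k}$, and $0<\hat\theta_\ell<1$ whenever $n_\ell\ge1$. Hence nothing is eliminated before phase $k$. The printed length of that phase is
$$
\big\lceil -R_1k\log2+(R_1+32R_2)\log\big(4k(k+1)/\delta\big)\big\rceil,
$$
which is negative for large $k$.

## 4 Upper Bounds and Near-Optimality

Define the logarithmic factors
$$
L=\Big\lfloor\log_2\frac4{\Delta_{\min}}\Big\rfloor,
\qquad
\Lambda=\log\frac{4d|\mathcal Z|(1+\tau_\star)}{\delta\,\Delta_{\min}} .
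$$

**Theorem 1 (High-probability sample complexity; Kim, 2026).** *There is an absolute constant $R_0$ such that the following holds under Assumption 1 for any fixed $R_1,R_2\ge R_0$. With probability at least $1-\delta$, `SP-BAI` returns $z^\star$ and*
$$
\boldsymbol\tau(\delta)\lesssim L\Lambda\,\big(R_1\tau_\star+R_2\,d\sqrt{\tau_\star}\big)=\tilde{\mathcal O}(\tau_\star+d^2).
$$

**Discussion.** Taking $\mathcal Z=\mathcal X$ gives the non-transductive guarantee. The original proof also requires $R_1,R_2$ to be sufficiently large, and we have not optimized $R_0$. Kim (2026) pairs this theorem with a lower bound of order $\tau_\star\log(1/\delta)$ on the expected stopping time. The next result removes the additive term separating the two.

Modify Algorithm 1 by taking $\mathbf p_\ell=\mathbf p_{\rm xor}(\mathcal A_\ell)$, $\ n_\ell=\lceil20\rho_\ell^2\log(1/\delta_\ell)\rceil$ and
$$
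\hat\mu_\ell(y)=\frac1{n_\ell\lambda_\ell}\sum_{s=1}^{n_\ell}\psi\big(\lambda_\ell\,y^\top\boldsymbol\Sigma_{{\rm cov},\mathbf p_\ell}^{\dagger}\tilde x_sr_s\big),
\qquad\lambda_\ell=\frac{\varepsilon_\ell}{10V_\ell}.
$$
Here $\psi$ clips its argument to $[-1,1]$, and $\dagger$ denotes the pseudoinverse. If the active set becomes empty, return any target.

**Theorem 2 (No additive term).** *Under Assumption 1, with probability at least $1-\delta$, the modified algorithm returns $z^\star$ and*
$$
\boldsymbol\tau(\delta)\lesssim\tau_\star L\log(|\mathcal Z|L/\delta).
$$

## 5 Conclusion

The guarantee for `SP-BAI` follows from a scalar moment bound, a trace recursion, a covariance identity and standard elimination. Its $d^2$ term is not intrinsic to the problem, since it disappears when each contrast is estimated by a clipped average.

## References

- R. Ahlswede and A. Winter (2002). Strong converse for identification via quantum channels. *IEEE Trans. Inform. Theory* 48.
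- R. Camilleri, J. Katz-Samuels and K. Jamieson (2021). High-dimensional experimental design and kernel bandits. arXiv:2105.05806.
- O. Catoni (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- T. Fiez, L. Jain, K. Jamieson and L. Ratliff (2019). Sequential experimental design for transductive linear bandits. *NeurIPS*.
- S. Golden (1965). Lower bounds for the Helmholtz function. *Phys. Rev.* 137.
- K. Greenewald, A. Tewari, S. Murphy and P. Klasnja (2017). Action centered contextual bandits. *NeurIPS*.
- D. Hsu, S. Kakade and T. Zhang (2011). Dimension-free tail inequalities for sums of random matrices. arXiv:1104.1672.
- G.-S. Kim and M. C. Paik (2019). Contextual multi-armed bandit algorithm for semiparametric reward model. *ICML*.
- S.-J. Kim (2026). Nearly optimal best arm identification for semiparametric bandits. *AISTATS*, PMLR 300. arXiv:2604.03969.
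- S.-J. Kim, G.-S. Kim and M.-h. Oh (2025). Experimental design for semiparametric bandits. *COLT*, PMLR 291. arXiv:2506.13390.
- A. Krishnamurthy, Z. S. Wu and V. Syrgkanis (2018). Semiparametric contextual bandits. *ICML*.
- D. Martinez-Taboada and A. Ramdas (2026). Intrinsic dimension concentration inequalities for self-adjoint operators. arXiv:2602.13465.
- M. Soare, A. Lazaric and R. Munos (2014). Best-arm identification in linear bandits. *NeurIPS*.
- C. J. Thompson (1965). Inequality with applications in statistical mechanics. *J. Math. Phys.* 6.
- L. Zierahn, W. M. Koolen, S. Agrawal, C. Katsimerou and D. van der Hoeven (2026). Best arm identification for bandits with shifting means. arXiv:2610.10488.

## A Additional Discussion of Related Work

**Semiparametric Bandits.** Self-normalized bounds for orthogonalized regression appear in Krishnamurthy et al. (2018), Kim and Paik (2019), and Kim, Kim and Oh (2025). The last paper is the source of the choice of $\beta$, the comparison of empirical and population ridge matrices, the shape of Proposition 1, and the idea of placing half the mass on an anchor arm. Splitting the error into a linear term and a Gram-matrix remainder is standard in random-design regression. Zierahn et al. (2026) treat common shifts for unstructured arms by importance weighting.

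**Matrix Concentration.** Induction with the Golden–Thompson inequality is due to Ahlswede and Winter (2002). Replacing the dimension by a trace follows Hsu et al. (2011). The potential $\operatorname{tr}(\cosh\mathbf Y-\mathbf I)$ is also used by Martinez-Taboada and Ramdas (2026). Step 2 below is a direct proof of the special case we need.

**Linear-Bandit BAI and Experimental Design.** Lemma 2 is the elimination argument of Fiez et al. (2019), as adapted by Kim (2026). The estimator in Theorem 2 is a centered version of the robust inverse-propensity estimator of Camilleri et al. (2021), analyzed by the method of Catoni (2012).

## B Proof of Proposition 1

Assume $y\neq0$. Write $\boldsymbol\Sigma=\boldsymbol\Sigma_{{\rm cov},\mathbf p}$, $\ h=\hat\theta-\theta^\star$ and $q_s=\bar x_{\mathbf p}^\top\theta^\star+\nu_s$. Then $q_s$ is $\mathcal H_{s-1}$-measurable, $|q_s|\le2$, $\|\tilde x_s\|\le2$, and $r_s=\tilde x_s^\top\theta^\star+q_s+\eta_s$. Define
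$$
\mathbf G=n\boldsymbol\Sigma+\beta\mathbf I,\qquad
\mathbf D=\sum_{s=1}^n(\tilde x_s\tilde x_s^\top-\boldsymbol\Sigma),\qquad
g=\mathbf G^{-1/2}\Big(\sum_{s=1}^n\tilde x_s(q_s+\eta_s)-\beta\theta^\star\Big).
$$
In this notation, (1) reads
$$
(\mathbf G+\mathbf D)h=\mathbf G^{1/2}g. \tag{4}
$$
Since $e^{-\beta}\le\gamma\le1/8$, Markov's inequality gives, for any random variable $Z$ and any $k\ge0$,
$$
\mathbb E\cosh Z\le e^{k\beta}\quad\Longrightarrow\quad\mathbb P\big[|Z|>(k+2)\beta\big]\le2e^{-2\beta}\le\gamma/4. \tag{5}
$$

**Step 1: The score.** Fix a unit vector $v$, and let $\alpha_s=\sqrt\beta\,v^\top\mathbf G^{-1/2}\tilde x_s$. This variable is centered and independent of $\mathcal H_{s-1}$. From $\mathbf G\succeq\beta\mathbf I$ we get $|\alpha_s|\le2$, and from $\mathbf G\succeq n\boldsymbol\Sigma$ we get $\mathbb E\alpha_s^2\le\beta/n$.

By Taylor's theorem, there is an absolute constant $c$ with $e^{\alpha q+\alpha^2/2}\le1+\alpha q+c\alpha^2$ for all $|\alpha|,|q|\le2$. Integrating out $\eta_s$ and then $a_s$,
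$$
\mathbb E\big[e^{\alpha_s(q_s+\eta_s)}\mid\mathcal H_{s-1}\big]\le\mathbb E\big[e^{\alpha_sq_s+\alpha_s^2/2}\mid\mathcal H_{s-1}\big]\le1+c\beta/n .
$$
The ridge term contributes at most $\beta$ in absolute value to $\sqrt\beta\,v^\top g$. Iterating over $s$ and averaging over $\pm v$, we obtain
$$
\mathbb E\cosh(\sqrt\beta\,v^\top g)\le e^{(c+1)\beta}.
$$

The function $t\mapsto\cosh\sqrt t=\sum_kt^k/(2k)!$ is convex on $[0,\infty)$. So the same bound, applied to the coordinates $g_j$, gives
$$
\mathbb E\cosh\big(\sqrt{\beta/d}\,\|g\|\big)\le\frac1d\sum_{j=1}^d\mathbb E\cosh(\sqrt\beta\,g_j)\le e^{(c+1)\beta}.
$$
Now take $v=\mathbf G^{-1/2}y/\|y\|_{\mathbf G^{-1}}$. By (5), with probability at least $1-\gamma/2$,
$$
|v^\top g|\le(c+3)\sqrt\beta,\qquad\|g\|\le(c+3)\sqrt{d\beta}. \tag{6}
$$

**Step 2: The Gram matrix.** We whiten with a larger ridge, which will keep the relative error at most $1/2$ for every $n$. Let $\mathbf G_+=n\boldsymbol\Sigma+256\beta\mathbf I$ and $\phi_s=\mathbf G_+^{-1/2}\tilde x_s$. Then
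$$
\|\phi_s\|^2\le b:=\min\{M/n,\ 1/(64\beta)\}.
$$
The matrices $\mathbf X_s=\sqrt{\beta/b}\,(\phi_s\phi_s^\top-\mathbb E\phi_s\phi_s^\top)$ are i.i.d. and centered. They satisfy
$$
\|\mathbf X_s\|\le\sqrt{\beta b}\le1,\qquad
\mathbb E\mathbf X_s^2\preceq\frac\beta b\,\mathbb E\big[\|\phi_s\|^2\phi_s\phi_s^\top\big]\preceq\mathbf W:=\beta\,\mathbb E\phi_s\phi_s^\top .
$$
Note that $\mathbf W\preceq(\beta/n)\mathbf I$ and $\operatorname{tr}\mathbf W\le\beta b\le1$. Since $e^t\le1+t+t^2$ on $[-1,1]$, we have $\mathbb Ee^{\pm\mathbf X_s}\preceq\mathbf I+\mathbf W$.

The Golden–Thompson inequality (Golden, 1965; Thompson, 1965) states that $\operatorname{tr}e^{\mathbf A+\mathbf B}\le\operatorname{tr}(e^{\mathbf A}e^{\mathbf B})$ for real symmetric $\mathbf A,\mathbf B$. With $\mathbf Y_s=\mathbf X_1+\dots+\mathbf X_s$, this and independence give
$$
\mathbb E\operatorname{tr}e^{\pm\mathbf Y_s}\le\mathbb E\operatorname{tr}\big[e^{\pm\mathbf Y_{s-1}}(\mathbf I+\mathbf W)\big].
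$$
Average over the two signs, and set $F_s=\mathbb E\operatorname{tr}(\cosh\mathbf Y_s-\mathbf I)$. Because $\cosh\mathbf Y_{s-1}-\mathbf I\succeq0$,
$$
F_s\le F_{s-1}+\mathbb E\operatorname{tr}\big[(\cosh\mathbf Y_{s-1}-\mathbf I)\mathbf W\big]+\operatorname{tr}\mathbf W\le(1+\beta/n)F_{s-1}+1 .
$$
As $F_0=0$, it follows that $F_n\le ne^\beta$. Using $e^\beta\ge8n$, we get $\mathbb E\cosh\|\mathbf Y_n\|\le1+F_n\le e^{2\beta}$. By (5), with probability at least $1-\gamma/4$ we have $\|\mathbf Y_n\|\le4\beta$, that is,
$$
\kappa:=\big\|\mathbf G_+^{-1/2}\mathbf D\,\mathbf G_+^{-1/2}\big\|\le4\sqrt{\beta b}=\min\Big\{4\sqrt{M\beta/n},\ \tfrac12\Big\}. \tag{7}
$$

**Step 3: Combining the bounds.** Suppose (6) and (7) hold, and note that $\mathbf G\preceq\mathbf G_+\preceq256\,\mathbf G$. Since $\kappa\le1/2$,
$$
256(\mathbf G+\mathbf D)\succeq\sum_s\tilde x_s\tilde x_s^\top+256\beta\mathbf I=\mathbf G_++\mathbf D\succeq\tfrac12\mathbf G_+ .
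$$
Taking the inner product of (4) with $h$ gives $\|h\|_{\mathbf G_+}^2\le512\|h\|_{\mathbf G}\|g\|$. Hence $\|h\|_{\mathbf G_+}\le512\|g\|$.

Equation (4) also says that $h=\mathbf G^{-1/2}g-\mathbf G^{-1}\mathbf Dh$. Since $\|\mathbf G^{-1}y\|_{\mathbf G_+}\le16\|y\|_{\mathbf G^{-1}}$,
$$
\begin{aligned}
|y^\top h|&\le\|y\|_{\mathbf G^{-1}}|v^\top g|+\kappa\,\|\mathbf G^{-1}y\|_{\mathbf G_+}\|h\|_{\mathbf G_+}\\
&\lesssim\|y\|_{\mathbf G^{-1}}\big(|v^\top g|+\kappa\|g\|\big)\\
&\lesssim\frac{\|y\|_{\boldsymbol\Sigma^{-1}}}{\sqrt n}\Big(\sqrt\beta+\sqrt{M\beta/n}\,\sqrt{d\beta}\Big).
\end{aligned}
$$
This is the claimed bound. ∎

## C Proof of Proposition 2

If $X,X'$ are i.i.d., then $\operatorname{Cov}(X)=\frac12\mathbb E(X-X')(X-X')^\top$. Thus
$$
\boldsymbol\Sigma_{{\rm cov},\mathbf p}=\sum_{i<j}p_ip_j(x_i-x_j)(x_i-x_j)^\top .
$$

(a) Keep only the terms with $i=1$. Since $p_1\ge1/4$ and $p_j\ge\tilde p_j/4$, we get $\boldsymbol\Sigma_{{\rm cov},\mathbf p}\succeq\frac1{16}\boldsymbol\Sigma_{-1,\tilde{\mathbf p}}$. The claim follows from the optimality of $\tilde{\mathbf p}$.

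(b) Comparing term by term gives $\boldsymbol\Sigma_{{\rm cov},\mathbf p}\succeq\frac14\boldsymbol\Sigma_{{\rm cov},\mathbf p_G}$. By (2), each $x_i-x_j$ has squared $\boldsymbol\Sigma_{{\rm cov},\mathbf p}^{-1}$-norm at most $64d$. So does the convex combination $x_i-\bar x_{\mathbf p}=\sum_jp_j(x_i-x_j)$. ∎

## D Proof of Theorem 1

### D.1 Good Events and Correctness

Evaluate the linear design objective at a policy attaining $\tau_\star$, and apply the triangle inequality through $z^\star$. This gives $\mathcal V^\star_{\rm lin}(\mathcal A)\le4\tau_\star\max_{z\in\mathcal A}\Delta_z^2$. By Proposition 2(a), every executed phase therefore has
$$
0<V_\ell\le64\,\tau_\star\max_{z\in\mathcal A_\ell}\Delta_z^2. \tag{8}
$$
In particular, $1\le n_\ell<\infty$. Let $\mathscr E$ be the event that, in every executed phase $\ell$,
$$
|\hat\mu_\ell(z-z')-(z-z')^\top\theta^\star|\le\varepsilon_\ell\qquad\text{for all }z,z'\in\mathcal A_\ell .
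$$

**Lemma 1.** *If $R_0$ is a large enough absolute constant, then $\mathbb P[\mathscr E]\ge1-\delta$.*

*Proof.* Condition on the history at the start of an executed phase $\ell$. Write $n=n_\ell$, $\rho=\rho_\ell$, $\gamma=\delta_\ell\le1/8$ and $m=\max\{\rho,d\}$, and assume $R_0\ge1$.

Since $\max\{V_\ell,1\}/\varepsilon_\ell\ge\max\{\rho,1\}$, both terms in (3) are positive. Keeping the first if $\rho\ge d$ and the second otherwise, we get $n\ge R_0\,\rho m\log(m/\gamma)$. Next, $\log t\le t$ and $\log(m/\gamma)\ge1$ give
$$
\beta=\log\frac{R_0m^2}\gamma+\log\frac n{R_0m^2}\le(2+\log R_0)\log\frac m\gamma+\frac n{R_0m^2}.
$$
Hence $\rho m\beta/n\le\omega:=(3+\log R_0)/R_0$.

By Proposition 2(b), Proposition 1 applies with $M=64d$. So each contrast has, with conditional probability at least $1-\gamma$, an error of at most
$$
C\varepsilon_\ell\,\rho\big(\sqrt{\beta/n}+8d\beta/n\big)\le C\varepsilon_\ell(\sqrt\omega+8\omega).
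$$
This is at most $\varepsilon_\ell$ when $R_0$ is large enough. A union bound over the $|\mathcal A_\ell|^2$ pairs bounds the failure probability of phase $\ell$ by $\delta/(\ell(\ell+1))$. These bounds sum to $\delta$. ∎

**Lemma 2 (Correctness).** *On $\mathscr E$, the algorithm returns $z^\star$ after at most $L$ phases, and $\rho_\ell^2\le1024\,\tau_\star$ in each of them.*

*Proof.* We show by induction that $z^\star\in\mathcal A_\ell$ and that $\Delta_z\le4\varepsilon_\ell$ for all $z\in\mathcal A_\ell$. This holds for $\ell=1$ because $\Delta_z\le2$.

Suppose it holds for an executed phase $\ell$. We have $\hat\mu_\ell(0)=0$, and every active $z\ne z^\star$ satisfies $\hat\mu_\ell(z-z^\star)\le\varepsilon_\ell-\Delta_z<\varepsilon_\ell$. So $z^\star$ survives. Any survivor $z$ satisfies
$$
\Delta_z\le\hat\mu_\ell(z^\star-z)+\varepsilon_\ell<2\varepsilon_\ell=4\varepsilon_{\ell+1},
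$$
which completes the induction.

An executed phase contains a suboptimal target, so $\Delta_{\min}\le4\varepsilon_\ell$ and $\ell\le L$. The bound on $\rho_\ell$ follows from (8). ∎

### D.2 Bounding Sample Complexity

On $\mathscr E$, Lemma 2 gives $V_\ell\le256\tau_\star$, $\ 1/\varepsilon_\ell\le4/\Delta_{\min}$ and $1/\delta_\ell\le|\mathcal Z|^2L(L+1)/\delta$. Both logarithms in (3) are therefore $\lesssim\Lambda$. The rounding in (3) is absorbed because $\tau_\star\ge1/4$. Summing over at most $L$ phases,
$$
\boldsymbol\tau(\delta)\lesssim L\Lambda\,\big(R_1\tau_\star+R_2\,d\sqrt{\tau_\star}\big).
$$
Since $2d\sqrt{\tau_\star}\le\tau_\star+d^2$, Theorem 1 follows. ∎

## E Proof of Theorem 2

Inequality (8) and Lemma 2 apply unchanged, since $\mathbf p_\ell\ge\frac12\mathbf p_{\rm xor}(\mathcal A_\ell)$ and the elimination rule is the same. On $\mathscr E$ there are thus at most $L$ phases, each of length $\lesssim\tau_\star\log(|\mathcal Z|L/\delta)$. It remains to show that $\mathbb P[\mathscr E]\ge1-\delta$.

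Condition on the start of phase $\ell$, and fix $y=z-z'$ with $z,z'\in\mathcal A_\ell$. Write $\lambda=\lambda_\ell$, $\boldsymbol\Sigma=\boldsymbol\Sigma_{{\rm cov},\mathbf p_\ell}$ and $U_s=y^\top\boldsymbol\Sigma^\dagger\tilde x_sr_s$. By (8), $y$ lies in the range of $\boldsymbol\Sigma$. Moreover, $\mathbb E[\tilde x_sr_s\mid\mathcal H_{s-1}]=\boldsymbol\Sigma\theta^\star$ and $\mathbb E[r_s^2\mid\mathcal H_{s-1},a_s]\le5$. Therefore
$$
\mathbb E[U_s\mid\mathcal H_{s-1}]=y^\top\theta^\star,\qquad\mathbb E[U_s^2\mid\mathcal H_{s-1}]\le5V_\ell .
$$
The inequality $e^{\psi(t)}\le1+t+t^2$ holds for all real $t$, so
$$
\mathbb E\big[e^{\psi(\lambda U_s)}\mid\mathcal H_{s-1}\big]\le\exp\big(\lambda y^\top\theta^\star+5\lambda^2V_\ell\big).
$$
Iterating and applying Markov's inequality,
$$
\mathbb P\big[\hat\mu_\ell(y)-y^\top\theta^\star>\varepsilon_\ell\big]\le\exp\big(-n_\ell\lambda\varepsilon_\ell+5n_\ell\lambda^2V_\ell\big)=\exp\Big(-\frac{n_\ell}{20\rho_\ell^2}\Big)\le\delta_\ell .
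$$
Since $\hat\mu_\ell$ is odd, a union bound over ordered pairs covers both tails. Summing over the phases gives $\mathbb P[\mathscr E]\ge1-\delta$. ∎
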